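# A Short Proof of the Regret Bound for Surrogate-Leveraged Online Adaptive Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment learns its treatment allocation and its outcome model while it runs, and the Neyman regret measures the variance lost to this learning. Fan, Wang and Wei (2025) bound the expected regret of their SLOACI design by $\widetilde O(\underline\pi^{-3-\alpha}T^{1-\alpha})$. Here $T$ is the horizon, $\underline\pi$ is the smaller oracle assignment probability, and $\alpha=2\beta/(2\beta+d)$ is the nonparametric exponent. We give a short, self-contained proof for the same algorithm and tuning. One geometric quantity controls both the fitted slope and the fitted variance, and a change of summation index reduces the adaptive problem to i.i.d. samples of fixed size. The argument also improves the leading term to $O(\underline\pi^{-2}T^{1-\alpha})$, with explicit constants and no logarithm, and it needs no covariate density.

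## 1 Introduction

Response-adaptive randomization lets an experimenter assign more units to the arm with noisier outcomes. Regression adjustment reduces the noise itself, especially when cheap predictions of the outcomes are available. The SLOACI design of Fan, Wang and Wei (2025), hereafter FWW, combines the two. At every stage it refits a partially linear model in covariates and surrogates, and then updates the allocation from the residual variances.

The main result of FWW, their Theorem 2, is a finite-sample bound on the expected regret of this design. Its proof passes tail bounds along a chain, from the kernel estimates to the slope, the fitted means, the variances and the allocation. We replace that chain with three observations.

*First*, the fitted slope and residual standard deviation come from projecting one vector onto another. After normalization the two vectors are nearly orthonormal, and their distance from orthonormality bounds both errors deterministically.

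*Second*, this distance involves only averages of squared kernel errors. These can be bounded by counting occupied cubes, so pointwise bounds and lower bounds on local sample sizes are unnecessary.

*Third*, the outcome regression of an arm changes only when that arm is sampled. Its errors can therefore be summed over deterministic sample sizes instead of over stages.

### 1.1 Literature review

Adaptive designs for efficient estimation of the average treatment effect were studied by Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024). Regret bounds for allocation learning appear in Dai et al. (2023), Noarov et al. (2025) and Neopane et al. (2025a,b). Chen et al. (2025) treat linear adjustment in a design-based setting. Li et al. (2024) and Li and Simchi-Levi (2026) allow nonparametric adjustment but update in batches. For the fully adaptive design considered here, FWW's proof is the only one we know.

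We keep two elements of that proof: the decomposition of the loss, and the plan of using the initialization to hold the allocation away from 0 and 1. A similar two-phase analysis appears in Neopane et al. (2025a).

Our other tools are classical, and the contribution is their combination.

- Giving each arm its own i.i.d. sequence is standard (Melfi and Page, 2000; Lattimore and Szepesvári, 2020, Section 4.6).
- Summing over pulls at the price of an inverse probability is a bandit technique (e.g., Agrawal and Goyal, 2013).
- The count of cubes is a finite-sample form of the covering argument in Györfi et al. (2002, Theorem 5.2).
- Lemma A.2 is the two-dimensional case of the usual near-isometry argument for sub-Gaussian matrices (Vershynin, 2018, Chapter 4).

Section 2 recalls the design, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary material that follows the references.

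## 2 Methodology

### 2.1 Model and notation

Units $W_t$ are i.i.d. copies of $W=(X,S(0),S(1),Y(0),Y(1))$, with $X\in\mathcal X\subset\mathbb R^d$. Write $S=(S(0),S(1))$. For $z\in\{0,1\}$,
$$
S(z)=m_{S,z}(X)+\xi_z,\qquad Y(z)=m_{Y,z}(X)+\gamma_z\xi_z+\varepsilon_z ,
$$
where $\mathbb E(\xi_z\mid X)=0$ and $\mathbb E(\varepsilon_z\mid X,S)=0$. The variances $\sigma_{S,z}^2=\mathbb E\xi_z^2$ and $\sigma_z^2=\mathbb E\varepsilon_z^2$ are positive. The conditional mean of $Y(z)$ given $(X,S)$ is $\mu_z=m_{Y,z}(X)+\gamma_z\xi_z$.

At Stage $t$ the experimenter draws $Z_t\in\{0,1\}$ using only the history $\mathcal F_{t-1}$ and an independent coin. The experimenter then observes $X_t$, $S_t$ and $Y_t=Y_t(Z_t)$. Let $N_{z,t}=\#\{j\le t:Z_j=z\}$.

*Notation.* On $\mathbb R^n$ we use $\langle u,u'\rangle_n=n^{-1}\sum_ju_ju'_j$ and its norm $\|\cdot\|_n$. For the error $f$ of a function fitted on $n$ points, $\|f\|_n$ is the norm of its values at those points. The norm $\|f\|$ is the $L^2$ norm at a fresh unit, with the data held fixed. A variable $V$ is $v$-sub-Gaussian if $\mathbb Ee^{sV}\le e^{s^2v^2/2}$ for all real $s$.

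### 2.2 The SLOACI design

The kernel $K$ satisfies $0\le K\le\bar k$ and vanishes outside $[-1,1]^d$. Given $n$ observations, put
$$h=n^{-1/(2\beta+d)},\qquad B(x)=\#\{j\le n:\|X_j-x\|_\infty\le h\}.$$
The *smoother* at $x$ averages the responses with weights $w_j(x)$ proportional to $K((x-X_j)/h)$, and it returns $0$ if $B(x)=0$.

FWW's Theorem 2 is for the stabilized version of this smoother. When the kernel values total at most $\underline kB(x)$, for a fixed $\underline k>0$, the $B(x)$ points receive equal weights. Hence
$$0\le w_j(x)\le\kappa/B(x),\qquad \kappa=1\vee(\bar k/\underline k).$$

After Stage $t\ge T_0$, the estimate $\hat m_{S,z,t}$ smooths all $t$ values $S_j(z)$, and $\hat m_{Y,z,t}$ smooths the $n=N_{z,t}$ outcomes of arm $z$. Let $y,s\in\mathbb R^n$ list the residuals $Y_j-\hat m_{Y,z,t}(X_j)$ and $S_j(z)-\hat m_{S,z,t}(X_j)$ on that arm. The estimates of Robinson (1988) are
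$$
\hat\gamma_{z,t}=\frac{\langle y,s\rangle_n}{\|s\|_n^2},\qquad
\hat\sigma_{z,t}=\|y-\hat\gamma_{z,t}s\|_n,\qquad
\hat\mu_{z,t}=\hat m_{Y,z,t}(X)+\hat\gamma_{z,t}\{S(z)-\hat m_{S,z,t}(X)\}.
$$
The design has two phases.

1. **Initialization.** For $t\le T_0$ the assignments alternate, and the action is $a_t=(1/2,0,0)$.
2. **Concentration.** For $t>T_0$, project $\hat\sigma_{1,t-1}/(\hat\sigma_{0,t-1}+\hat\sigma_{1,t-1})$ onto $[t^{-\eta}/2,\,1-t^{-\eta}/2]$ to obtain $\pi_t$, where $\eta>0$. Draw $Z_t\sim\mathrm{Bernoulli}(\pi_t)$. The action is $a_t=(\pi_t,\hat\mu_{0,t-1},\hat\mu_{1,t-1})$.

A ratio $0/0$ may be given any fixed value.

## 3 Theoretical investigation

### 3.1 The regret function

For an action $a=(\pi,\hat\mu_0,\hat\mu_1)$, put $p_1=\pi$, $p_0=1-\pi$ and $e_z=\mu_z-\hat\mu_z$. Let $Z\sim\mathrm{Bernoulli}(\pi)$ be independent of $W$. The loss $\ell(a)$ is the variance of the augmented inverse probability weighted score
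$$
\begin{aligned}
&\hat\mu_1-\hat\mu_0+\frac{Z\{Y(1)-\hat\mu_1\}}{p_1}-\frac{(1-Z)\{Y(0)-\hat\mu_0\}}{p_0}\\
&\qquad=(\mu_1-\mu_0)+\frac{Z\varepsilon_1}{p_1}-\frac{(1-Z)\varepsilon_0}{p_0}+(Z-\pi)\Big(\frac{e_0}{p_0}+\frac{e_1}{p_1}\Big).
\end{aligned}
$$
The four terms on the right are uncorrelated, so
$$
\ell(a)=\operatorname{var}(\mu_1-\mu_0)+\sum_z\frac{\sigma_z^2}{p_z}+p_0p_1\Big\|\sum_z\frac{e_z}{p_z}\Big\|^2. \tag{1}
$$
By the Cauchy–Schwarz inequality, the last term is at most $\sum_z\|e_z\|^2/p_z$.

Let $\Sigma=\sigma_0+\sigma_1$, $\pi^*=\sigma_1/\Sigma$ and $\underline\pi=\pi^*\wedge(1-\pi^*)$, so that $\sigma_0\wedge\sigma_1=\underline\pi\Sigma$. The loss is minimized at $a^*=(\pi^*,\mu_0,\mu_1)$, where the middle term of (1) equals $\Sigma^2$. The regret is
$$\mathcal R_T=\sum_{t\le T}r_t,\qquad r_t=\ell(a_t)-\ell(a^*)\ge0 .$$
By (1), each initialization stage costs $C_1=(\sigma_1-\sigma_0)^2+\|\mu_0+\mu_1\|^2$.

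### 3.2 Non-asymptotic regret bound

Given the setting of Section 2, we need only the following part of FWW's Conditions S.1–S.5.

**Condition 1.**

(i) The set $\mathcal X$ is compact.

(ii) For some $0<\beta\le1$, each $m\in\{m_{Y,z},m_{S,z}\}$ satisfies $|m(x)-m(x')|\le L\|x-x'\|_2^\beta$.

(iii) Given $X$, the errors $\xi_z$ and $\gamma_z\xi_z+\varepsilon_z$ are $v$-sub-Gaussian.

Put $\alpha=2\beta/(2\beta+d)\le2/3$ and $D=(1+\operatorname{diam}_\infty\mathcal X)^d$. Let $M$ bound the four functions $|m|$ on $\mathcal X$, and define
$$
\Lambda=1+\max_z\Big(|\gamma_z|+\frac{2\sigma_z}{\sigma_{S,z}}\Big),\qquad
A_0=4dL^2+D(12\kappa v^2+2M^2),\qquad
A=\Lambda^2A_0+\frac{(8\Lambda v)^4}{\Sigma^2}.
$$
None of these constants contains an inverse power of $\underline\pi$.

**Theorem 1.** *Assume Condition 1, and let the integer $T_0$ satisfy $T_0\ge2\vee(2\underline\pi)^{-1/\eta}$. Then, for every $T$ and every $\Delta\ge0$,*
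$$
\sum_{t=T_0+1}^T\mathbb E(r_t\wedge\Delta)\le4\cdot10^4A\,\underline\pi^{-2}T^{1-\alpha}+10\Delta T^2e^{-\lambda},
\qquad \lambda=\frac{\underline\pi^4\Sigma^2T_0^\alpha}{500A}.
$$

FWW set $\delta=T^{-\alpha}$ and prescribe a $T_0$ that is polylogarithmic in $T$. The only property of their choice that we use is
$$
T_0\ge2\vee\Big(\frac{2C_{\delta,T,4}}{\sigma_0^2\wedge\sigma_1^2}\Big)^{2/\alpha}\vee(2\underline\pi)^{-1/\eta},
\qquad C_{\delta,T,4}\asymp\log(T/\delta). \tag{2}
$$

**Corollary 1** (FWW, Theorem 2). *Assume Condition 1 and (2), and suppose that $\max_{t\le T}\ell(a_t)\le\ell_{\max}$ for a constant $\ell_{\max}$. Then*
$$
\begin{aligned}
\mathbb E\mathcal R_T\le{}&\widetilde C_1T_0+\big(\widetilde C_{\delta,T,2}\,\underline\pi^{-3-\alpha}+\widetilde C_{\delta,T,3}\,\underline\pi^{-1-\alpha}+\widetilde C_4\,\underline\pi^{-1}+\widetilde C_5\,\underline\pi^{-1-\alpha}\big)T^{1-\alpha}\\
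&+2\{\ell_{\max}-\ell(a^*)\}T^{1-\alpha},
\end{aligned}\tag{3}
$$
*where $\widetilde C_1,\widetilde C_4,\widetilde C_5$ do not depend on $\delta$ or $T$, $\widetilde C_{\delta,T,2}\asymp\log^2(T/\delta)$ and $\widetilde C_{\delta,T,3}\asymp\log(T/\delta)$.*

*Moreover, $C_{\delta,T,4}^2\ge125A\Sigma^2\log(5T/\delta)$ for all but finitely many $T$, and whenever this holds,*
$$
\mathbb E\mathcal R_T\le C_1T_0+4\cdot10^4A\,\underline\pi^{-2}T^{1-\alpha}+2\{\ell_{\max}-\ell(a^*)\}T^{1-\alpha}. \tag{4}
$$

### 3.3 Comparison with existing results

| | FWW | This paper |
|---|---|---|
| Auxiliary results besides (1) | two propositions, eight lemmas | three lemmas |
| Kernel errors | pointwise tail bounds | a count of cubes |
| Slope, means, variances, allocation | successive error bounds | one deterministic lemma |
| Covariate law | density bounded above and below | any law on a compact set |
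| Leading term | $\underline\pi^{-3-\alpha}T^{1-\alpha}\log^2T$ | $\underline\pi^{-2}T^{1-\alpha}$ |

The logarithms disappear because our good event asks only for constant accuracy. The rate itself comes from expectations.

Our explicit constants differ from the expressions in FWW's supplement, and some change is unavoidable. Those expressions depend on the covariate law only through a lower bound on its density. Section A.6 shows that valid constants must also depend on the geometry of $\mathcal X$, as $A$ does through $D$.

## 4 Discussion

The kernel enters the proof only through Lemma A.1, so Theorem 1 holds for any regression method satisfying the two bounds of that lemma. The theorem also controls the truncated regret when no almost sure bound $\ell_{\max}$ exists. We have not optimized the numerical constants, and we do not claim that the power $\underline\pi^{-2}$ is sharp.

## References

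Agrawal, S. and N. Goyal (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.

Chen, F., S. Ge, J. Qian, and C. Harshaw (2025). Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905.

Cook, T., A. Mishler, and A. Ramdas (2024). Semiparametric efficient inference in adaptive experiments. *Causal Learning and Reasoning*, 1033–1064.

Dai, J., P. Gradu, and C. Harshaw (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.

Fan, Y., Z. Wang, and W. Wei (2025). SLOACI: Surrogate-leveraged online adaptive causal inference. arXiv:2512.06872.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hahn, J., K. Hirano, and D. Karlan (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29, 96–108.

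Kato, M., T. Ishihara, J. Honda, and Y. Narita (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.

Lattimore, T. and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Li, J., D. Simchi-Levi, and Y. Zhao (2024). Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552.

Melfi, V. F. and C. Page (2000). Estimation after adaptive allocation. *Journal of Statistical Planning and Inference* 87, 353–363.

Neopane, O., A. Ramdas, and A. Singh (2025a). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. *AISTATS*.

Neopane, O., A. Ramdas, and A. Singh (2025b). Optimistic algorithms for adaptive estimation of the average treatment effect. *ICML*.

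Noarov, G., R. Fogliato, M. Bertran, and A. Roth (2025). Stronger Neyman regret guarantees for adaptive experimental design. *ICML*.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

---

# Supplementary Material

Sections A.1–A.4 prove Theorem 1, and Section A.5 deduces Corollary 1. Section A.6 is not used in either proof.

*Notation.* The norm $\|V\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|V|/s}\le2\}$ satisfies
$$\|1\|_{\psi_1}\le2,\qquad \mathbb E|V|\le\|V\|_{\psi_1},\qquad \mathbb P(|V|>x)\le2e^{-x/\|V\|_{\psi_1}}.$$
If $V$ is $v$-sub-Gaussian, then $\|V^2\|_{\psi_1}\le3v^2$. Indeed, for an independent standard normal $G$,
$$\mathbb Ee^{V^2/(3v^2)}=\mathbb Ee^{\sqrt{2/3}\,GV/v}\le\mathbb Ee^{G^2/3}=\sqrt3 .$$
The *distortion* of $u_1,u_2\in\mathbb R^n$ measures how far the pair is from being orthonormal:
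$$
\operatorname{dis}(u_1,u_2)=\max_{c_1^2+c_2^2=1}\big|\,\|c_1u_1+c_2u_2\|_n-1\big| .
$$
By the triangle inequality, it is 1-Lipschitz in each argument.

## A.1 Deviation inequalities

Both lemmas in this section concern $n$ i.i.d. units, with $n$ fixed.

**Lemma A.1.** *Apply the smoother to the responses $Y(z)$ or to the responses $S(z)$, and let $f$ be the estimate minus the regression function. Then*
$$\big\|\,\|f\|_n^2\,\big\|_{\psi_1}\le A_0n^{-\alpha},\qquad \mathbb E\|f\|^2\le A_0n^{-\alpha}.$$

*Proof.* Add an independent point $X_{n+1}$. Cover $\mathcal X$ by at most $Dh^{-d}=Dn^{1-\alpha}$ disjoint half-open cubes of side $h$. Let $b_i$ be the number of points among $X_1,\dots,X_{n+1}$ in the cube containing $X_i$. Each occupied cube contributes exactly one to $\sum_i1/b_i$, so
$$
\sum_{i=1}^{n+1}\frac1{b_i}\le Dn^{1-\alpha}. \tag{A.1}
$$
Condition on $X_1,\dots,X_{n+1}$, and note that $B(X_i)\ge b_i-1$.

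If $B(X_i)=0$, then $b_i=1$ and $|f(X_i)|\le M$. Otherwise the weights at $X_i$ sum to one and are at most $2\kappa/b_i$. In that case $f(X_i)$ is a bias plus a weighted sum of independent errors. The squared bias is at most $dL^2h^{2\beta}=dL^2n^{-\alpha}$. The weighted sum is sub-Gaussian with squared parameter $v^2\sum_jw_j^2\le2\kappa v^2/b_i$. In both cases the conditional norm satisfies
$$
\|f(X_i)^2\|_{\psi_1}\le4dL^2n^{-\alpha}+(12\kappa v^2+2M^2)/b_i .
$$
For the first claim, average over $i\le n$ and use (A.1). The resulting bound is nonrandom, so it also holds unconditionally. For the second, take $i=n+1$ and note that $\mathbb E(1/b_{n+1})\le Dn^{-\alpha}$ by symmetry and (A.1). ∎

**Lemma A.2.** *Let $\theta$ be the distortion of the sample vectors of $\varepsilon_z/\sigma_z$ and $\xi_z/\sigma_{S,z}$. Then*
$$\|\sigma_z^2\theta^2\|_{\psi_1}\le1008\,\Lambda^4v^4/(\sigma_z^2n).$$

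*Proof.* Let $V$ be one of $\varepsilon_z^2/\sigma_z^2$, $\xi_z^2/\sigma_{S,z}^2$ and $\varepsilon_z\xi_z/(\sigma_z\sigma_{S,z})$. Their means are $1$, $1$ and $0$. By Hölder's inequality, $\varepsilon_z$ is $(1+|\gamma_z|)v$-sub-Gaussian. Hence the first two choices satisfy $\|V\|_{\psi_1}\le k:=3\Lambda^2v^2/\sigma_z^2$, and $k\ge1$. The third satisfies the same bound, since its absolute value is at most their average.

Expanding the exponential gives $\mathbb Ee^{sV}\le1+s\mathbb EV+s^2k^2$ for $|s|\le1/k$. For $w>0$, Chernoff's bound with $s=\pm(w\wedge1)/k$ yields Bernstein's inequality for the sample mean:
$$\mathbb P\{|\bar V-\mathbb EV|>2k(w\vee w^2)\}\le2e^{-nw^2}.$$
Outside these three events, every unit combination of the two vectors has squared norm within $4k(w\vee w^2)$ of $1$. Since $|x^2-1|\ge|x-1|\vee|x-1|^2$ for $x\ge0$, this forces $\theta\le4kw$. Thus $\mathbb P(\theta^2>16k^2x/n)\le6e^{-x}$. Integrating this tail gives $\|\theta^2\|_{\psi_1}\le7\cdot16k^2/n$. ∎

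## A.2 One-stage regret bound

For the residual vectors $y,s$ of arm $z$ after Stage $t$, define
$$
u_1=\frac{y-\gamma_zs}{\sigma_z},\qquad u_2=\frac{s}{\sigma_{S,z}},\qquad \hat\theta_{z,t}=\operatorname{dis}(u_1,u_2).
$$
The next lemma is deterministic.

**Lemma A.3.** *Let $t\ge T_0$, $f_z=\hat m_{Y,z,t}-m_{Y,z}$ and $g_z=\hat m_{S,z,t}-m_{S,z}$. If $\hat\theta_{0,t},\hat\theta_{1,t}\le1/3$, then $\pi_{t+1}\wedge(1-\pi_{t+1})\ge\underline\pi/2$ and*
$$
r_{t+1}\le\frac{155}{\underline\pi}\sum_z\big(\sigma_z^2\hat\theta_{z,t}^2+\|f_z\|^2+\Lambda^2\|g_z\|^2\big).
$$

*Proof.* Drop the index $t$ from the estimates and put $n=N_{z,t}$. By least squares,
$$
q_z:=\frac{\hat\sigma_z}{\sigma_z}=\min_c\|u_1+cu_2\|_n,\qquad
\frac{\sigma_{S,z}}{\sigma_z}(\hat\gamma_z-\gamma_z)=\frac{\langle u_1,u_2\rangle_n}{\|u_2\|_n^2}.
$$
The first identity gives $|q_z-1|\le\hat\theta_z$. In the second, $\|u_2\|_n\ge2/3$, and polarization gives
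$$4|\langle u_1,u_2\rangle_n|\le2(1+\hat\theta_z)^2-2(1-\hat\theta_z)^2=8\hat\theta_z .$$
Hence $\sigma_{S,z}|\hat\gamma_z-\gamma_z|\le5\sigma_z\hat\theta_z$, and in particular $|\hat\gamma_z|\le\Lambda$.

*Allocation.* Since $q_z\in[2/3,4/3]$, the unclipped probabilities $\tilde p_z=\hat\sigma_z/(\hat\sigma_0+\hat\sigma_1)$ are at least $\underline\pi/2$. Using $\sigma_0\sigma_1\le\sigma_z^2/\underline\pi$, we also have
$$
\sum_z\frac{\sigma_z^2}{\tilde p_z}-\Sigma^2=\sigma_0\sigma_1\frac{(q_0-q_1)^2}{q_0q_1}\le\frac5{\underline\pi}\sum_z\sigma_z^2\hat\theta_z^2 .
$$
The clipping interval contains $\pi^*$, because $T_0\ge(2\underline\pi)^{-1/\eta}$. Clipping therefore moves $\tilde p_1$ toward $\pi^*$. This preserves the lower bound $\underline\pi/2$ and, by convexity, does not increase the left side.

*Estimation.* We have $\hat\mu_z-\mu_z=f_z-\hat\gamma_zg_z+(\hat\gamma_z-\gamma_z)\xi_z$. So the last term of (1) is at most
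$$\frac6{\underline\pi}\sum_z\big(\|f_z\|^2+\Lambda^2\|g_z\|^2+25\sigma_z^2\hat\theta_z^2\big).$$
Adding the two bounds proves the lemma. ∎

## A.3 Good event

Since $\sigma_z\le v$, we have $A\ge\Sigma^2$. If $\underline\pi^4T_0^\alpha<1$, then $\lambda<1$, and Theorem 1 holds because its left side is at most $\Delta T$. We therefore assume $\underline\pi^4T_0^\alpha\ge1$.

**One sequence per arm.** Take two independent i.i.d. sequences of copies of $W$, independent of the assignment coins. At Stage $t$, draw $Z_t$ and let $W_t$ be the first unused entry of sequence $Z_t$. Given the earlier units and $Z_1,\dots,Z_t$, that entry still has the law of $W$, since these variables are determined by the coins and the entries already used. The experiment thus has its original law. In particular, $W_1,W_2,\dots$ are i.i.d.

Let $f_{z,n}$ and $\theta_{z,n}$ be the outcome error of Lemma A.1 and the distortion of Lemma A.2, computed from the first $n$ entries of sequence $z$. Then $\hat m_{Y,z,t}-m_{Y,z}=f_{z,N_{z,t}}$. Put
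$$
g_{z,t}=\hat m_{S,z,t}-m_{S,z},\qquad
H_{z,n}=\sigma_z^2\theta_{z,n}^2+\|f_{z,n}\|_n^2,\qquad
Q_{z,t}=\Lambda^2\|g_{z,t}\|_t^2 .
$$
After initialization, each arm has $n\ge T_0/3$ units. For such $n$ we have $n^{1-\alpha}\ge n^{\alpha/2}\ge\underline\pi^{-2}/3$, and so $\sigma_z^2n\ge\Sigma^2n^\alpha/3$. Apply Lemmas A.1 and A.2 to sequence $z$, and Lemma A.1 to $W_1,\dots,W_t$. This gives
$$
\|H_{z,n}\|_{\psi_1}\le2An^{-\alpha}\quad(n\ge T_0/3),\qquad \|Q_{z,t}\|_{\psi_1}\le At^{-\alpha}. \tag{A.2}
$$

On the units of arm $z$, with $n=N_{z,t}$,
$$\sigma_zu_1=\varepsilon_z-f_{z,n}+\gamma_zg_{z,t},\qquad \sigma_{S,z}u_2=\xi_z-g_{z,t}.$$
The mean of $g_{z,t}^2$ over these units is at most $(t/n)\|g_{z,t}\|_t^2$. The Lipschitz property of the distortion therefore gives
$$\sigma_z\hat\theta_{z,t}\le\sigma_z\theta_{z,n}+\|f_{z,n}\|_n+\Lambda\sqrt{t/n}\,\|g_{z,t}\|_t .$$
Consequently,
$$
\sigma_z^2\hat\theta_{z,t}^2\le3H_{z,N_{z,t}}+24Q_{z,t}/\underline\pi\qquad\text{whenever }N_{z,t}\ge\underline\pi t/8. \tag{A.3}
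$$

**The first failure.** Define the stopping time
$$\vartheta=\inf\{t\ge T_0:\ N_{z,t}<\underline\pi t/8\ \text{ or }\ \hat\theta_{z,t}>1/3\ \text{ for some }z\}.$$
We claim that
$$\mathbb P(\vartheta<T)\le10Te^{-\lambda}. \tag{A.4}$$

Consider the counts first. For $T_0\le t<\vartheta$, Lemma A.3 gives
$$\mathbb E(e^{-I(Z_{t+1}=z)}\mid\mathcal F_t)\le1-(1-e^{-1})\underline\pi/2\le e^{-\underline\pi/4}.$$
Induction from $N_{z,T_0}\ge T_0/3$ then shows that $\mathbb E\{e^{-N_{z,t}}I(\vartheta\ge t)\}\le e^{-\underline\pi t/4}$ for $t\ge T_0$. By Markov's inequality,
$$\mathbb P(\vartheta=t,\ N_{z,t}<\underline\pi t/8)\le e^{-\underline\pi t/8}\le e^{-\lambda}.$$

Suppose instead that $\vartheta<T$ and neither count fails at $\vartheta$. By (A.3), for some $z$ one of the following events occurs:
$$H_{z,n}>\underline\pi^2\Sigma^2/54\quad(T_0/3\le n\le T),\qquad Q_{z,t}>\underline\pi^3\Sigma^2/432\quad(T_0\le t\le T).$$
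By (A.2), each has probability at most $2e^{-\lambda}$. A union bound over both arms and all indices gives $2T(1+2+2)e^{-\lambda}$, which is (A.4).

## A.4 Finite-sample regret bound

We now complete the proof of Theorem 1. By (A.4), the terms $r_{t+1}\wedge\Delta$ with $\vartheta\le t<T$ contribute at most $10\Delta T^2e^{-\lambda}$ in expectation.

For $T_0\le t<\vartheta$, Lemma A.3 and (A.3) give
$$r_{t+1}\le\frac{155}{\underline\pi}\sum_z(F_{z,N_{z,t}}+G_{z,t}),$$
where
$$F_{z,n}=3H_{z,n}+\|f_{z,n}\|^2,\qquad G_{z,t}=24Q_{z,t}/\underline\pi+\Lambda^2\|g_{z,t}\|^2 .$$
By (A.2) and Lemma A.1, $\mathbb EF_{z,n}\le7An^{-\alpha}$ for $n\ge T_0/3$, and $\mathbb EG_{z,t}\le25A\underline\pi^{-1}t^{-\alpha}$.

It remains to remove the random index $N_{z,t}$. The variable $F_{z,N_{z,t}}$ is nonnegative and $\mathcal F_t$-measurable, and Lemma A.3 gives
$$I(t<\vartheta)\le2\underline\pi^{-1}\,\mathbb P(Z_{t+1}=z\mid\mathcal F_t).$$
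Therefore
$$
\mathbb E\sum_{t=T_0}^{T-1}I(t<\vartheta)F_{z,N_{z,t}}
\le\frac2{\underline\pi}\,\mathbb E\sum_{t=T_0}^{T-1}I(Z_{t+1}=z)F_{z,N_{z,t}}
\le\frac2{\underline\pi}\sum_{T_0/3\le n\le T}\mathbb EF_{z,n}.
$$
The last step holds because $N_{z,t}$ takes distinct values at the times $t$ with $Z_{t+1}=z$.

Finally, $\sum_{n\le T}n^{-\alpha}\le3T^{1-\alpha}$. The terms with $t<\vartheta$ thus contribute at most
$$155\cdot2\cdot(14+25)\cdot3\,A\underline\pi^{-2}T^{1-\alpha}\le4\cdot10^4A\,\underline\pi^{-2}T^{1-\alpha}.$$
This proves Theorem 1. ∎

## A.5 Proof of Corollary 1

Take $\Delta=\ell_{\max}-\ell(a^*)$, so that $r_t\wedge\Delta=r_t$. The initialization costs at most $C_1T_0$. Since $\sigma_0\wedge\sigma_1=\underline\pi\Sigma$, (2) gives
$$\lambda\ge C_{\delta,T,4}^2/(125A\Sigma^2).$$
When the right side is at least $\log(5T/\delta)$, we have $10\Delta T^2e^{-\lambda}\le2\Delta T^{1-\alpha}$, and Theorem 1 gives (4). Because $C_{\delta,T,4}\asymp\log(T/\delta)$, this happens for all $T$ beyond some $T_1\ge3$.

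For these horizons, (4) implies (3) with $\widetilde C_{\delta,T,2}=4\cdot10^4A\log^2(T/\delta)$, any $\widetilde C_1\ge C_1$, and any positive choice of the other coefficients. The finitely many remaining horizons have $\mathcal R_T\le\Delta T_1$, which is covered by enlarging $\widetilde C_1$. ∎

## A.6 Dependence of the constants on the domain

The proof of FWW's Proposition S.2 uses $\mathbb P(\|X-x\|_\infty\le h)\ge\underline c(2h)^d$, where $\underline c$ is a lower bound for the density on $\mathcal X$. This inequality can fail on a compact set. The following example shows that the explicit constants derived from it can fail as well.

Fix a large $T$. Take $d=\beta=1$, $\eta=1/\log T$, the convention $0/0=0$, and the uniform kernel, which FWW allow. Let $X$ be uniform on
$$\bigcup_{k=1}^{2T}\,[3k,\,3k+1/(2T)],$$
so that $\underline c=1$. Let $S(z)=\xi_z$ and $Y(z)=1+\xi_z+\varepsilon_z$, where the four errors are independent random signs, independent of $X$. Every smoother then averages within a single interval.

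*The loss is bounded.* Consider the units of one arm in one interval, and let $\bar S$ be the mean of their surrogates $S_j=S_j(z)$. They contribute at least $\sum(S_j-\bar S)^2$ to the denominator of $\hat\gamma_{z,t}$. Since the $S_j$ are signs, their contribution to the numerator has absolute value
$$\Big|\sum(Y_j-1)(S_j-\bar S)\Big|\le2\sum|S_j-\bar S|=2\sum(S_j-\bar S)^2 .$$
Hence $|\hat\gamma_{z,t}|\le2$. Clipping keeps both assignment probabilities at least $1/(2e)$, so $\ell_{\max}$ can be taken to be a numerical constant. Also $\underline\pi=1/2$, so FWW's $T_0$ is $O(\log^3T)$. With their explicit constants, the right side of (3) is $O(T^{1/3}\log^2T)$ uniformly over this family.

*The regret is linear.* At every stage, at least half of the intervals contain no observation. On these intervals $\hat\mu_z$ is a multiple of $\xi_z$, so a fresh unit has $\mathbb E(e_z\mid X)=1$ for both arms. Jensen's inequality in (1) gives
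$$r_t\ge\tfrac12\,p_0p_1\big(p_0^{-1}+p_1^{-1}\big)^2\ge2 .$$
Thus $\mathcal R_T\ge2T$.

The domain in this example varies with $T$, so there is no conflict with Corollary 1. The example shows only that the constants in (3) must be allowed to depend on $\mathcal X$.
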